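# A Short Proof of Efficient Treatment Effect Estimation using Neural Networks with a Diverging Number of Confounders, under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting by an estimated propensity score gives one procedure for average, quantile and asymmetric least squares treatment effects. Chen, Liu, Ma, and Zhang (2020, Theorem 4) state that it is consistent and semiparametrically efficient when the score is fitted by a one-hidden-layer network with bounded weights and the number of confounders is at most a small multiple of $\log n/\log\log n$. As printed, that statement is false. We prove it for the same estimator and the same growth of the dimension, with bounded covariates, after adding three conditions. The true logit must be a limit of networks strictly inside the outer weight bound. An outcome regression divided by the propensity score must be a limit of networks with bounded weights. The width must satisfy a lower bound, which follows from the original assumptions if the activation has a Lipschitz derivative. Counterexamples show that none of the three can be deleted. The proof rests on one linear algebra step that removes a hidden unit, and it uses no external approximation, sieve or empirical process theorem.

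**MSC2020 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Treatment effects, Propensity score, Artificial neural networks, Semiparametric efficiency.

## 1. Introduction

In an observational study, a comparison of treatment groups has a causal meaning only after adjustment for confounders. Inverse probability weighting makes this adjustment through a single nuisance function, the propensity score. When the score is fitted over a linear sieve, the weighted estimator can be efficient (Hirano, Imbens, and Ridder, 2003), because the fit solves a likelihood equation for every basis function. Han and Ding (2026) give a direct treatment of the parallel fact for least squares imputation.

Artificial neural networks (ANNs) of a given width do not form a convex set, so these equations are no longer automatic. One response is to correct the estimator, by a doubly robust score (Farrell, Liang, and Misra, 2021) or by calibration (Wu, Wang, Huang, and Zhang, 2025). Chen, Liu, Ma, and Zhang (2020), henceforth CLMZ, state in their Theorem 4 that no correction is needed. Their journal version (2024) imposes a high-level approximation assumption for this purpose. That assumption is discussed by Yan, Chen, and Yao (2025), who avoid it by using a different, overparameterized estimator.

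This paper gives an elementary proof of the 2020 theorem in a corrected form. A proof at its literal strength is impossible, because its assumptions admit counterexamples. We add two membership conditions, N1 and N2, and a width condition, N3. Consistency needs only N1. For activations with a Lipschitz derivative N3 is automatic, so under N1 and N2 the whole range of dimensions and widths in CLMZ is covered. For activations that are merely Lipschitz, the efficient expansion can fail in that range even under N1 and N2.

CLMZ invoke the approximation theorem of Chen and White (1999), the sieve theory of Chen and Shen (1998), a uniform law of large numbers, and the equicontinuity theorems of Andrews (1994). This comparison is with their main text, as we did not have their supplement. The present argument differs in three respects. First, one lemma, which removes a hidden unit at small cost, yields both the approximation rate and the approximate likelihood equations. Second, the only maximal inequality is a union bound over single units. Third, conditioning and convexity replace all uniform arguments involving the outcome. Assumptions 5, 6 and 8 of CLMZ and their upper bound on the width are not needed.

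Several ingredients have precedents.

- Perturbing a sieve maximizer goes back to Shen (1997). Qiu, Luedtke, and Carone (2021) use slack in a convex norm constraint, and Ertefaie, Hejazi, and van der Laan (2023) reduce efficiency of weighting to one score equation. These are the closest earlier arguments.
- A spare unit links a finite network to a convex problem in Haeffele and Vidal (2017); see also Bach (2017). Freeman and Bruna (2017) remove units at small cost.
- Our removal step is an approximate Carathéodory elimination. The resulting approximation rate is of a known type (Makovoz, 1996; Siegel and Xu, 2024).
- The projection in Lemma 3 follows Bousquet, Koltchinskii, and Panchenko (2002). The final convexity step is in the style of Hjort and Pollard (1993).

Section 2 fixes notation, Section 3 treats the networks, and Section 4 defines the estimator. Section 5 states the large sample results, Section 6 gives the counterexamples, and Section 7 concludes. Appendix A contains the entire proof of the theorem. Appendix B proves the last counterexample.

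## 2. Basic framework and notation

The data are $n$ independent copies of $(X,D,Y)$. Here $X\in\mathcal X\subset\mathbb R^p$, the treatment $D$ takes values in $\{0,\dots,J\}$, and $Y=Y^*(D)$ for potential outcomes $Y^*(d)$. Let $L$ be a convex loss, and let $L'$ be its derivative, completed by a subgradient at the kinks. The parameters of interest are
$$\beta_d^*=\arg\min_\beta \mathbb E\,L(Y^*(d)-\beta). \tag{1}$$

**Assumption 1.** $Y^*(d)\perp D\mid X$ for each $d$.

The treatment levels are estimated separately, so we fix $d$ and drop it from the notation. Put
$$A=I(D=d),\qquad \pi(X)=\mathbb E[A\mid X],\qquad U=L'(Y-\beta^*),$$
$$\mathcal E(X)=\mathbb E[L'(Y^*(d)-\beta^*)\mid X],\qquad h=\mathcal E/\pi .$$
Let $\Lambda(t)=1/(1+e^{-t})$, and define $f^*$ by $\pi=\Lambda(f^*)$.

We write $\mathbb P_n$ for the sample average, $\langle u,v\rangle_n=\mathbb P_n[uv]$ and $\|u\|_n^2=\mathbb P_nu^2$. The norm $\|\cdot\|_\infty$ is taken over $\mathcal X$. Since $p$ may grow, the law of the data may depend on $n$. All assumptions are uniform in $n$, and $c,C$ denote positive constants that do not depend on $n$ or $p$.

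## 3. Artificial neural networks and sieve approximation

Fix $B>0$ and an activation $\psi$. A *unit* is a function $\psi_\theta(x)=\psi(a^\top x+a_0)$ with $\theta=(a_0,a)$ and $\|\theta\|_1\le B$. The logits in the sieve of CLMZ (their Section 4) form the class
$$\mathcal N_r=\Big\{\gamma_0+\sum_{j=1}^r\gamma_j\psi_{\theta_j}:\ \gamma_0\in\mathbb R,\ \sum_{j=1}^r|\gamma_j|\le B\Big\}.$$
Let $\mathcal K(B')$ be the uniform closure of the networks of arbitrary width built from these units with $\sum_{j\ge1}|\gamma_j|\le B'$. Every continuous linear functional $\xi$ with $\xi(1)=0$ satisfies
$$|\xi(f)|\le B'\sup_\theta|\xi(\psi_\theta)|\qquad\text{for } f\in\mathcal K(B'). \tag{2}$$

**Assumption 2.** $\mathcal X\subset[-R,R]^p$ for a constant $R$, and $|\psi(t)-\psi(t')|\le C|t-t'|^\alpha$ for some $\alpha\in(0,1]$.

The Hölder bound is the case $a=a_1=0$ of Assumption 2 of CLMZ, and they require compact support in their Proposition 1. Under Assumption 2 the units are uniformly bounded.

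Let $s\in[\alpha,2]$ be any number such that $\psi$ is Hölder of order $s$ on bounded intervals. For $s>1$ this means that $\psi'$ is Hölder of order $s-1$. The choice $s=\alpha$ is always available.

**Lemma 1 (removing a unit).** *Suppose Assumption 2 holds. Let $k\ge16$, let $f\in\mathcal N_k$, and let $\xi$ be any linear functional. There is a function $u$ such that*
$$f+u\in\mathcal N_{k-1},\qquad \xi(u)=0,\qquad \|u\|_n\le Ck^{-1-s/p}.$$

Repeated removal gives the approximation rate.

**Proposition 2.** *Suppose Assumption 2 holds. For $f\in\mathcal K(B)$ and $r\ge16$ there is $f_r\in\mathcal N_r$ with $\|f_r-f\|_n^2\le Cr^{-1-2s/p}$.*

## 4. Inverse probability weighting estimation

The log-likelihood and its derivative in a direction $u$ are
$$\ell_n(f)=\mathbb P_n[Af-\log(1+e^f)],\qquad \Gamma_f(u)=\mathbb P_n[\{A-\Lambda(f)\}u].$$
For a width $r=r_n$, the estimator of CLMZ is
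$$\hat f\in\arg\max_{f\in\mathcal N_r}\ell_n(f),\qquad \hat\pi=\Lambda(\hat f),\qquad \hat\beta\in\arg\min_\beta\mathbb P_n\Big[\frac{A}{\hat\pi}L(Y-\beta)\Big]. \tag{3}$$
Ties may be broken in any measurable way, with $\hat f$ computed from $(X_i,D_i)_{i\le n}$. Write $\hat\Gamma=\Gamma_{\hat f}$, $\Gamma_*=\Gamma_{f^*}$ and $\Delta=\hat f-f^*$.

Since $0<\Lambda'\le1/4$, Taylor's formula gives
$$\Gamma_f(u)-\tfrac18\|u\|_n^2\ \le\ \ell_n(f+u)-\ell_n(f)\ \le\ \Gamma_f(u)-c\|u\|_n^2. \tag{4}$$
The left inequality always holds. The right one holds when $f$ and $f+u$ are bounded by a constant.

## 5. Large sample properties

**Assumption 3.** $c\le\pi\le1-c$ and $|\mathcal E|\le C$.

**Assumption 4.** (i) $p\le C_0\,\alpha\log n/\log\log n$ for some $C_0<1/2$. (ii) $\sqrt n\,r^{-1-2\alpha/(p+1)}\to0$.

**Assumption 5.** (i) $\mathbb E|U|^{2+\delta}\le C$ for some $\delta>0$, and $\mathbb E\{L'(Y-\beta^*-b)-U\}^2\le C|b|$ for small $|b|$. (ii) The function $b\mapsto\mathbb E\,L'(Y^*(d)-\beta^*-b)$ vanishes at $0$ and equals $-Hb+o(|b|)$ as $b\to0$, where $c\le H\le C$.

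These assumptions come from CLMZ. Their boundedness condition is printed with $Y$ in place of $Y^*(d)$. We read it as a bound on $\mathcal E$, which also follows from N2 below because $\mathbb E[\pi h]=0$. Assumption 4 is theirs without the upper bound on $r$. Assumption 5(i) follows from their Assumption 7. Assumption 5(ii) records the first order condition for (1) and the invertible derivative $H$ that their theorem presupposes.

The added conditions are as follows.

**Condition N1.** $f^*\in\mathcal K(B_0)$ for a constant $B_0<B$.

**Condition N2.** $h\in\mathcal K(B_1)$ for a constant $B_1$, which may exceed $B$.

**Condition N3.** $\sqrt n\,r^{-1-s/p}\to0$.

Condition N1 replaces the Fourier condition $\pi\in\mathcal F_p$ of CLMZ. It is the qualitative approximability that their Proposition 1 is meant to supply, with room to spare in the outer weights. Condition N2 asks for approximability of the direction in which the likelihood equation is needed. Neither condition assumes a rate. For ReLU on $[-1,1]^p$ and large $B$, both hold if $f^*$ and $h$ have Fourier measures whose total variations integrate $1+\|\omega\|_1^2$ to at most a constant (Klusowski and Barron, 2018).

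**Remark.** Under Assumption 4, Condition N3 holds in each of the following cases.

1. The activation has a Lipschitz derivative, or $p=1$. In both cases one can take $s/p\ge2\alpha/(p+1)$, so every width allowed by CLMZ is covered.
2. The width has the largest order they allow, $r^{2+2\alpha/(p+1)}(\log r)^2\asymp n$, and $p^2=o(\log n/\log\log n)$. Then $\sqrt n\,r^{-1-\alpha/p}\asymp r^{-\alpha/\{p(p+1)\}}\log r\to0$.
3. The width satisfies $r\ge\sqrt n$, which is above their range.

The first two results control the noise and the fitted score.

**Lemma 3.** *Suppose Assumption 2 holds. Let $g$ be a nonrandom function with $\|g\|_\infty\le C$, and let $N=N_n\ge1$. Uniformly over $u\in\mathcal K(2B)$,*
$$|\Gamma_*(gu)|\le O_P\big(\sqrt{N/n}\big)\|u\|_n+O_P\big(N^{-s/p}\sqrt{p\log n/n}+1/n\big). \tag{5}$$
*Under Assumption 4(i) it follows that, with the same uniformity,*
$$|\Gamma_*(gu)|\le o_P(n^{-1/4})\|u\|_n+o_P(n^{-1/2}). \tag{6}$$

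**Proposition 4.** *Under Assumptions 1–4 and N1, with probability tending to one, $\hat f$ exists, $\hat\Gamma(1)=0$ and $\|\hat f\|_\infty\le C$. Moreover, $\|\Delta\|_n=o_P(n^{-1/4})$.*

The next lemma supplies the likelihood equations that a linear sieve would give directly.

**Lemma 5.** *Under Assumptions 1–4, N1 and N3, $\sup_\theta|\hat\Gamma(\psi_\theta)|=o_P(n^{-1/2})$.*

**Theorem 6.** *Suppose Assumptions 1–5 and N1 hold.*

1. *$\hat\beta-\beta^*\to0$ in probability.*
2. *If N2 and N3 also hold, then*
$$\sqrt n(\hat\beta-\beta^*)=H^{-1}\frac1{\sqrt n}\sum_{i=1}^nS_i+o_P(1),\qquad S=\frac A\pi U-\frac{A-\pi}{\pi}\mathcal E. \tag{7}$$
3. *Whether or not N2 and N3 hold, (7) is equivalent to $\hat\Gamma(h)=o_P(n^{-1/2})$.*

Parts 1 and 2 are the two conclusions of Theorem 4 of CLMZ. Their $S_d$ has one further term, $-\mathbb E\,L'(Y^*(d)-\beta^*)$, which is zero. The function $H^{-1}S$ is the efficient influence function of Ai, Linton, Motegi, and Zhang (2021). Thus the vector of estimators attains the efficiency bound when the conditions of part 2 hold for every $d$.

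## 6. The added conditions cannot be deleted

Take $J=d=1$ and $L(v)=v^2/2$. All outcomes below are bounded functions of $X$, and all propensity scores extend to smooth compactly supported functions. Hence Assumptions 1, 3 and 5–8 of CLMZ hold. In the first two examples $p=1$, $\psi$ satisfies Assumption 2, and $r$ is any width that CLMZ allow, so N3 holds.

**Example 1 (without N1).** Let $\psi$ and $B$ be arbitrary, let $X$ be uniform on $\{0,1\}$, and let both potential outcomes equal $X$. There is a constant $K$ with $|f(1)-f(0)|\le K$ for all $f\in\mathcal N_r$. Since $\log\Lambda$ is 1-Lipschitz, $\hat\pi(1)/\hat\pi(0)\le e^K$. Choose $\pi(1)=1/2$ and $\pi(0)=e^{-K}/4$. Then
$$\frac{\hat\beta}{1-\hat\beta}=\frac{\mathbb P_n[AX]}{\mathbb P_n[A(1-X)]}\cdot\frac{\hat\pi(0)}{\hat\pi(1)}\ge2-o_P(1),$$
although $\beta^*=1/2$. The estimator is inconsistent. Condition N2 holds whenever some unit separates the two points.

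**Example 2 (without N2).** Let $X$ be uniform on $\{-x,x\}$, let $\pi=1/2$, and let both potential outcomes equal $\operatorname{sign}X$. Suppose the units take the same value at $\pm x$ up to a uniform $O(1/n)$. This holds with $x=1$ if $\psi$ vanishes on $[-B,B]$, and with $x=n^{-1/\alpha}$ for every $\psi$. Then $\hat\beta$ is the mean of the treated outcomes up to $O(1/n)$, and its asymptotic variance is $2$. But $H^{-1}S=\operatorname{sign}X$ has variance $1$, so (7) fails. Here $f^*=0$ satisfies N1.

**Proposition 7 (without N3).** *There are a compactly supported Lipschitz activation and a sequence of models with $p\to\infty$ that satisfy Assumptions 1–8 of CLMZ, Assumptions 1–5 above, N1 and N2, and for which (7) fails.*

In this example a unit gains more by fitting the propensity score than by solving the likelihood equation in the direction $h$.

## 7. Conclusions

Under Assumptions 1–5 and N1, the ANN weighting estimator is consistent, and it has the efficient expansion exactly when one likelihood equation holds up to $o_P(n^{-1/2})$. Conditions N2 and N3 guarantee that equation, because a unit can be freed cheaply and spent in any direction. As in CLMZ, the results concern a global maximizer of the likelihood. We have not determined the smallest sufficient width for particular nonsmooth activations such as ReLU.

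## Appendix A. Proofs of the results in Sections 3 and 5

### A.1. Proof of Lemma 1

For every $N\ge1$ there is a linear space $V_N$ of dimension at most $N$ such that
$$\text{every unit is within } CN^{-s/p}\text{ of } V_N\text{ in }\|\cdot\|_\infty. \tag{8}$$
To see this, put $K=\lfloor\{N/(p+1)\}^{1/p}\rfloor$ and note that $(p+1)^{1/p}\le2$. If $K=0$, then $N^{s/p}\le4$ and $V_N=\{0\}$ works. Otherwise $K\ge N^{1/p}/4$. Cut $[-R,R]^p$ into $K^p$ equal cubes, and let $V_N$ consist of the functions that are affine on each cube. On a cube, $a^\top x$ varies by at most $2BR/K$. A Taylor expansion of $\psi$ of order zero or one gives (8).

Now write $f=\gamma_0+\sum_{j\le k}\gamma_j\psi_{\theta_j}$ with $|\gamma_1|\le\dots\le|\gamma_k|$, and let $m=\lfloor k/2\rfloor\ge8$. For $j\le m$ we have $|\gamma_j|\le2B/k$. By (8),
$$\gamma_j\psi_{\theta_j}=v_j+w_j,\qquad v_j\in V_{m/4},\qquad \|w_j\|_n\le\varepsilon:=Ck^{-1-s/p}.$$
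Define $Wz=\sum_{j\le m}z_jw_j$ for $z\in\mathbb R^m$. Let $E$ be the subspace of those $z$ with
$$\sum_{j\le m}z_jv_j=0,\qquad \sum_{j\le m}z_j|\gamma_j|=0,\qquad \xi(Wz)=0.$$
Its dimension is at least $m-m/4-2\ge m/2$. The orthogonal projection $\Pi$ onto $E$ therefore satisfies
$$\sum_j\Pi_{jj}^2\ge\frac{(\operatorname{tr}\Pi)^2}{m}\ge\frac m4,\qquad \sum_j\|W\Pi e_j\|_n^2\le\sum_j\|We_j\|_n^2\le m\varepsilon^2.$$
Hence some $j$ has $\Pi_{jj}>0$ and $\|W\Pi e_j\|_n\le2\varepsilon\Pi_{jj}$. Divide $\Pi e_j$ by one of its entries of largest absolute value. This gives $z\in E$ with all $|z_i|\le1$, some $z_i=1$, and $\|Wz\|_n\le2\varepsilon$.

Replace $\gamma_i$ by $(1-z_i)\gamma_i$ for $i\le m$. One weight vanishes. The sum of the absolute weights is unchanged, because $1-z_i\ge0$ and $\sum z_i|\gamma_i|=0$. The function changes by $u=-Wz$, which has the required properties. ∎

### A.2. Proof of Proposition 2

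Choose $k>r$ and $f_k\in\mathcal N_k$ with $\|f_k-f\|_n^2\le r^{-1-2s/p}$. Lemma 1 with $\xi=\langle f_k-f,\cdot\rangle_n$ gives $f_{k-1}\in\mathcal N_{k-1}$ with
$$\|f_{k-1}-f\|_n^2\le\|f_k-f\|_n^2+Ck^{-2-2s/p}.$$
Repeat until $r$ units remain, and use $\sum_{k>r}k^{-2-2s/p}\le r^{-1-2s/p}$. ∎

### A.3. Proof of Lemma 3

Condition on $X_1,\dots,X_n$. The variables $\zeta_i=\{A_i-\pi(X_i)\}g(X_i)$ are independent, centered and bounded, and $\Gamma_*(gu)=\langle\zeta,u\rangle_n$. Identify functions with their values on the sample, and let $Q$ be the orthogonal projection onto the span of $V_N$ and the constants. By Cauchy–Schwarz and (2),
$$|\langle\zeta,u\rangle_n|\le\|Q\zeta\|_n\|u\|_n+2B\sup_\theta|\langle\zeta,(I-Q)\psi_\theta\rangle_n|.$$
Since $Q$ has rank at most $N+1$, we have $\mathbb E\|Q\zeta\|_n^2\le CN/n$.

The parameter ball has an $n^{-1/\alpha}$-net in $\ell_1$ with at most $(1+2Bn^{1/\alpha})^{p+1}$ points. Restricting the supremum to this net changes it by $O(1/n)$. By (8), $\|(I-Q)\psi_\theta\|_n\le CN^{-s/p}$. Hoeffding's inequality and a union bound show that the maximum over the net is $O_P(N^{-s/p}\sqrt{p\log n/n})$. This proves (5).

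For (6), take $N=\sqrt n/\log n$. Assumption 4(i) gives $\sqrt{p\log n}\le\log n$ for large $n$, and
$$N^{-s/p}\le N^{-\alpha/p}\le(\log n)^{-(1-o(1))/(2C_0)}=o(1/\log n).\qquad ∎$$

### A.4. Proof of Proposition 4

With probability tending to one, $\mathbb P_nA$ is bounded away from $0$ and $1$. We work on this event from now on. Every element of $\mathcal N_r$ is within a constant of its intercept, so $\ell_n\to-\infty$ as $|\gamma_0|\to\infty$. A maximizer therefore exists by compactness. The intercept is free, so $\hat\Gamma(1)=0$, that is, $\mathbb P_n\hat\pi=\mathbb P_nA$. This bounds the intercept, and hence $\|\hat f\|_\infty$.

By Proposition 2 and Assumption 4(ii), there is $u$ with $f^*+u\in\mathcal N_r$ and $\|u\|_n^2=o(n^{-1/2})$. Both $u$ and $\Delta$ lie in $\mathcal K(2B)$. Since $\ell_n(\hat f)\ge\ell_n(f^*+u)$, (4) and (6) give
$$c\|\Delta\|_n^2\le\Gamma_*(\Delta)-\Gamma_*(u)+\tfrac18\|u\|_n^2\le o_P(n^{-1/4})\|\Delta\|_n+o_P(n^{-1/2}).$$
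Thus $\|\Delta\|_n=o_P(n^{-1/4})$. ∎

### A.5. Proof of Lemma 5

Let $\lambda=\sup_\theta|\hat\Gamma(\psi_\theta)|$ and $\rho=r^{-1-s/p}$. Lemma 1 with $\xi=\hat\Gamma$ gives $u$ with $\hat f+u\in\mathcal N_{r-1}$, $\hat\Gamma(u)=0$ and $\|u\|_n\le C\rho$. For any $\phi=\pm B\psi_\theta$,
$$(1-\rho)(\hat f+u)+\rho\phi\in\mathcal N_r.$$
This network differs from $\hat f$ by $v=(1-\rho)u+\rho(\phi-\hat f)$, and $\|v\|_n\le C\rho$. Its likelihood is at most that of $\hat f$, so (4) gives
$$\rho\,\hat\Gamma(\phi-\hat f)=\hat\Gamma(v)\le\tfrac18\|v\|_n^2\le C\rho^2.$$
Taking the supremum over $\phi$ yields
$$B\lambda\le\hat\Gamma(f^*)+\hat\Gamma(\Delta)+C\rho.$$
By (2) and N1, $\hat\Gamma(f^*)\le B_0\lambda$. Since $\Lambda$ is increasing, $\hat\Gamma(\Delta)=\Gamma_*(\Delta)-\mathbb P_n[(\hat\pi-\pi)\Delta]\le\Gamma_*(\Delta)$. Therefore
$$(B-B_0)\lambda\le\Gamma_*(\Delta)+C\rho=o_P(n^{-1/2}),$$
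by (6), Proposition 4 and N3. ∎

### A.6. Proof of Theorem 6

Put $G(b)=\mathbb P_n[A\,L'(Y-\beta^*-b)/\hat\pi]$ and
$$w=\frac1{\hat\pi}-\frac1\pi=e^{-\hat f}-e^{-f^*}=-e^{-f^*}\Delta+O(\Delta^2).$$
By Proposition 4, $w$ is bounded and $\|w\|_n=o_P(n^{-1/4})$.

*Step 1: the value at zero.* Since $S=A(U-\mathcal E)/\pi+\mathcal E$, we have the identity
$$G(0)=\mathbb P_nS+\hat\Gamma(h)+\mathbb P_n[A(U-\mathcal E)w]+\mathbb P_n[(A-\hat\pi)\mathcal Ew].$$

Given $(X_i,D_i)_{i\le n}$, the function $w$ is fixed. By Assumption 1, the third term is then an average of independent centered variables. Its conditional variance is $n^{-1}\mathbb P_n[\sigma^2w^2]$, where $\sigma^2=\mathbb E[A(U-\mathcal E)^2\mid X,D]$. Assumptions 3 and 5(i) give $\mathbb P_n\sigma^{2+\delta}=O_P(1)$, so Hölder's inequality gives $\mathbb P_n[\sigma^2w^2]=o_P(1)$. By Chebyshev's inequality, the third term is $o_P(n^{-1/2})$.

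Since $|\hat\pi-\pi|\le|\Delta|$, the fourth term equals $-\Gamma_*(\mathcal Ee^{-f^*}\Delta)+O(\|\Delta\|_n^2)$. This is $o_P(n^{-1/2})$ by (6). Hence
$$G(0)=\mathbb P_nS+\hat\Gamma(h)+o_P(n^{-1/2}). \tag{9}$$

*Step 2: the slope.* Let $b=b_n\to0$ be nonrandom with $|b|\ge cn^{-1/2}$, and put $q=A\{L'(Y-\beta^*-b)-U\}$. Then
$$G(b)-G(0)=\mathbb P_n[q/\pi]+\mathbb P_n[qw].$$
By Assumptions 1, 3 and 5, the first average has mean $-Hb+o(|b|)$ and variance $O(|b|/n)$. The second is at most $\|q\|_n\|w\|_n=o_P(|b|^{1/2}n^{-1/4})$ in absolute value. Thus
$$G(b)=G(0)-Hb+o_P(|b|). \tag{10}$$

*Step 3: convexity.* The number $-G(b)$ is a subgradient at $\beta^*+b$ of the convex criterion in (3). Consequently,
$$G(b)>0\ \Rightarrow\ \hat\beta-\beta^*\ge b,\qquad G(b)<0\ \Rightarrow\ \hat\beta-\beta^*\le b. \tag{11}$$
We have $\mathbb P_nS=O_P(n^{-1/2})$ and $|\hat\Gamma(h)|\le|\Gamma_*(h)|+C\|\Delta\|_n=o_P(n^{-1/4})$. So $G(0)=o_P(n^{-1/4})$ by (9). By (10), $G(-n^{-1/4})>0>G(n^{-1/4})$ with probability tending to one. On that event a minimizer exists, and $|\hat\beta-\beta^*|\le n^{-1/4}$. This proves part 1.

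Let $t=\sqrt n(\hat\beta-\beta^*)$ and $z=\sqrt n\,G(0)/H$, and fix $\varepsilon,T>0$. By (10), with probability tending to one,
$$|\sqrt n\,G(x/\sqrt n)/H-(z-x)|<\varepsilon$$
at all of the finitely many $x\in\varepsilon\mathbb Z$ with $|x|\le T+2\varepsilon$. By (11), none of these points lies in $[z+\varepsilon,t)$ or in $(t,z-\varepsilon]$. This forces $|t-z|\le2\varepsilon$ whenever $\min(|t|,|z|)\le T$. Hence $t=z+o_P(1)$ as soon as either $t$ or $z$ is $O_P(1)$.

If $\hat\Gamma(h)=o_P(n^{-1/2})$, then $z=O_P(1)$, and (9) gives (7). Conversely, (7) implies $t=O_P(1)$, and then (9) gives $\hat\Gamma(h)=o_P(n^{-1/2})$. This proves part 3.

Under N2 and N3, (2) and Lemma 5 give $|\hat\Gamma(h)|\le B_1\sup_\theta|\hat\Gamma(\psi_\theta)|=o_P(n^{-1/2})$. This proves part 2. ∎

## Appendix B. Proof of Proposition 7

*The activation.* For $k\ge1$ let $m_k=2^{k^2}$ and $\tau_k=2^{-k}/(2\pi m_k)$. In $\tau_k$ and in the sine frequencies below, $2\pi$ is the usual constant. Let $t_k$ be the midpoint of $I_k=[2+2^{-k},2+2^{1-k}]$. Define $\psi(t)=\tau_k\sin\{(t-t_k)/\tau_k\}$ on $I_k$, and $\psi=0$ elsewhere. This function is 1-Lipschitz and supported in $[2,3]$. Take $B=\alpha=s=1$.

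*The sizes.* Failure along a subsequence suffices. Write $m=m_k$ and $\tau=\tau_k$, let $k\to\infty$, and set
$$p=k+1,\qquad n=m^{2k+3},\qquad r=\lfloor m^{k-1/4}\rfloor,\qquad M=\lfloor m/k\rfloor^k,\qquad \eta=\tau^2/M.$$
Then $M=m^{k+o(1)}$, $\tau=m^{-1+o(1)}$ and $\eta=m^{-k-2+o(1)}$. Assumption 4 of CLMZ holds, because $\log n\asymp k^3$ and
$$r^{1+1/(p+1)}\log r=m^{k+3/4+o(1)}\ll\sqrt n\ll m^{k+7/4+o(1)}=r^{1+2/(p+1)}.$$

*The covariates.* Let $x_0=0$, $x_1=(0,\dots,0,-8)$ and $\mathcal C=[-\frac12,\frac12]^k\times\{8\}$. With probability $1/3$ each, let $X$ equal $x_0$, equal $x_1$, or be uniform on $\mathcal C$. The matrix $\mathbb E[XX^\top]$ is diagonal and bounded, so Assumption 2 of CLMZ holds uniformly in $p$.

Every unit vanishes at $x_0$. A unit that is nonzero at $x_1$ has a negative last weight, and a unit that is nonzero somewhere on $\mathcal C$ has a positive one. So no unit is active on both. The indicators $1_{x_1}$ and $1_{\mathcal C}$ are fixed multiples of units, and $1_{x_0}=1-1_{x_1}-1_{\mathcal C}$.

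*The model.* For $j\in\{1,\dots,\lfloor m/k\rfloor\}^k$, let $\phi_j$ be the unit with $a_0=0$ and $a=(2\pi\tau j,\,t_k/8)$. It equals $\tau\sin(2\pi j^\top z)$ at $(z,8)\in\mathcal C$ and vanishes at $x_0$ and $x_1$. These $M$ functions are centered and orthogonal, with $\mathbb E\phi_j^2=\tau^2/6$. For signs $\epsilon_j$ chosen below, put
$$f^*=\frac1{2M}\sum_j\epsilon_j\phi_j.$$
Then N1 holds with $B_0=1/2$. Let $Y^*(0)=0$, and consider the two outcomes $Y^*(1)=\pi(X)\{1_{x_i}(X)-c_i\}$ for $i=0,1$, where $c_i$ makes the mean zero. For them $h=1_{x_i}-c_i$, so N2 holds. We show that (7) fails for at least one of the two.

*Choice of signs.* A Taylor expansion of $\Lambda$ gives $\mathbb E[A\phi_j]=\epsilon_j\eta/48+O(\tau\eta)$. Also $\tau\sqrt{\log n/n}=o(\eta)$. For any choice of signs, Hoeffding's inequality and a union bound therefore give
$$\max_j|\mathbb P_n[A\phi_j]-\epsilon_j\eta/48|=o_P(\eta). \tag{12}$$

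By discretizing the weights, the elements of $\mathcal N_r$ with $|\gamma_0|\le1$ have a uniform $1/n$-net of size $\exp\{O(rp\log n)\}=2^{o(M)}$. Each net point $g'$ determines a vector $(\operatorname{sign}\mathbb P_n[\Lambda(g')\phi_j])_j$. These vectors depend only on the covariates, whose law does not involve $\epsilon$. By averaging over the $2^M$ choices, we can fix $\epsilon$ so that it is one of these vectors with probability $o(1)$.

With probability tending to one, we then have
$$\max_j|\Gamma_g(\phi_j)|\ge\eta/100\quad\text{for all } g\in\mathcal N_r\text{ with }|\gamma_0|\le1. \tag{13}$$
Otherwise (12) would give $\epsilon_j\mathbb P_n[\Lambda(g)\phi_j]\ge\eta/100$ for all $j$, and the net point nearest to $g$ would have sign vector $\epsilon$.

*A unit can be removed cheaply.* Suppose (7) holds for both outcomes. By Theorem 6(3) and $\hat\Gamma(1)=0$, we have $\hat\Gamma(1_{x_i})=o_P(n^{-1/2})$ for $i=0,1$. Thus $\hat\pi(x_i)$ equals the treated fraction at $x_i$ up to $o_P(n^{-1/2})$. By the central limit theorem, $\hat f(x_i)=O_P(n^{-1/2})$, and $\hat f(x_0)\ne\hat f(x_1)$ with probability tending to one.

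On that event $\hat f$ contains a unit that is nonzero at $x_1$. Delete all such units to obtain $g\in\mathcal N_{r-1}$. Its intercept is $\hat f(x_0)=o_P(1)$, and $g-\hat f=\{\hat f(x_0)-\hat f(x_1)\}1_{x_1}$. By (4),
$$\ell_n(\hat f)-\ell_n(g)=O_P(1/n). \tag{14}$$

*The unit can be used better.* Choose $\phi=\pm\phi_j$ with $\Gamma_g(\phi)=\lambda:=\max_j|\Gamma_g(\phi_j)|$. Then $\Gamma_g(f^*)\le\lambda/2$. Let $v=g-f^*$. Since $g$ is bounded, (5) with $N=m^k$ gives
$$\Gamma_g(v)\le\Gamma_*(v)-2c\|v\|_n^2\le o_P(\eta)-c\|v\|_n^2.$$
Here we used that $N/n=m^{-k-3}$ and that the last term of (5) is $O_P(m^{-k-5/2+o(1)})$. Also $\|\phi-g\|_n^2\le8\tau^2+2\|v\|_n^2$.

Take $t=1/(400M)$. The network $(1-t)g+t\phi$ lies in $\mathcal N_r$. By (4) and (13),
$$\ell_n((1-t)g+t\phi)-\ell_n(g)\ge t\{\lambda/2-o_P(\eta)\}-t^2\tau^2+(ct-t^2/4)\|v\|_n^2\ge t\eta\{1/400-o_P(1)\}.$$
Since $nt\eta=m^{1+o(1)}\to\infty$, this gain exceeds the loss in (14) with probability tending to one. That contradicts the maximality of $\hat f$. ∎
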